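# Nearly tight bounds on the outer iterations of multi-column generation for covering problems at fixed accuracy

Claude

*Autonomous unpublished manuscript*

Keywords: column generation, multiple pricing, covering linear programs, stabilization, oracle complexity

## Abstract

This paper determines, up to logarithmic factors, how many outer iterations column generation needs on a covering problem with non-negative data when every iteration may call the pricing oracle at $k$ dual points. Let the master problem have $m$ rows and at most $\Delta\ge2$ non-zeros per column, let $k$ be at most polynomial in $m$, and fix a relative accuracy $\varepsilon\le1/20$. With exact pricing, the best randomized method needs
$$\tilde\Theta\big(m/k+\min\{\Delta,m^{1/3}\}\big)$$
outer iterations in the worst case. The upper bound does not depend on the number of columns or on the size of the coefficients. If the oracle has relative error $\delta\le\varepsilon/100$, the answer is unchanged while $\Delta\delta$ stays below a small multiple of $1/\ln^2m$. Once $\Delta\delta$ exceeds a multiple of $\ln m$, it becomes $\tilde\Theta(m/k+m^{1/3}+\delta^2m)$. The upper bounds depend polynomially on $1/\varepsilon$.

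## 1 Introduction

Ever since Gilmore and Gomory [10] applied it to the cutting stock problem, column generation has been used on master problems in which non-negative columns have to cover given demands. Implementations usually append several columns in each outer iteration. This raises a basic question: how many outer iterations can be saved in this way?

Gondzio and González-Brevis [11] exploited the non-negativity of the columns to warmstart the primal-dual column generation method [12]. They ran it with between 1 and 100 columns per iteration. Larger batches reduced the number of outer iterations but made the restricted master harder to reoptimize. Their analysis concerns one reoptimization and does not bound the number of outer iterations.

In this paper we show that non-negativity also governs that number, and we determine it at fixed relative accuracy. In each outer iteration a method may price $k$ dual points and receives one column for each. The following results are the closest to ours.

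Plotkin, Shmoys and Tardos [20] bounded the number of oracle calls needed for fractional covering. Grigoriadis et al. [13] obtained the bound $O(m(\varepsilon^{-2}+\ln m))$, which is independent of the data. These methods make their calls one after another. Luby and Nisan [18] need only polylogarithmically many iterations at fixed accuracy, and this line of work continues in [1, 8]. However, it uses products with the whole constraint matrix, which a pricing oracle does not provide.

Nemirovski [19] proved a lower bound of order $m^{1/3}$, up to logarithms, on the number of rounds of parallel convex minimization over a cube. Building on Bubeck et al. [2] and Carmon et al. [3], Chakrabarty et al. [5] matched it at fixed accuracy. For functions which are 1-Lipschitz in the maximum norm, they use $\tilde O(m^{1/3}\varepsilon^{-2/3})$ rounds and $\tilde O(m\varepsilon^{-2})$ subgradients. On the natural box of a covering dual the Lipschitz constant can be of order $\Delta$. A direct application therefore gives about $m^{1/3}\Delta^{2/3}$ rounds, which is no saving for dense columns and is never independent of $m$.

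Our results are summarized in Table 1 and stated precisely in Theorems 4.6 and 5.4 and Corollary 5.5.

Table 1: Worst-case number of outer iterations of the best randomized method, up to powers of $\ln m$. Here $\varepsilon\le1/20$ is fixed, $k\le m^{O(1)}$, $2\le\Delta\le m$, $\delta\le\varepsilon/100$, and $c_1,c_2$ are suitable constants.

| pricing error | outer iterations |
|---|---|
| $\delta\le c_1/(\Delta\ln^2m)$, including exact pricing | $m/k+\min\{\Delta,m^{1/3}\}$ |
| $\delta\ge c_2\ln m/\Delta$ | $m/k+m^{1/3}+\delta^2m$ |

With accurate pricing, the speed-up is thus linear in $k$ up to $k\approx m/\min\{\Delta,m^{1/3}\}$, and then it stops. For short columns and large batches, the number of rows enters only through logarithms. Inexact pricing can destroy this gain abruptly. For example, if $\Delta=m^{1/10}$ and $k=m$, the number of iterations jumps from about $m^{1/10}$ to about $m^{4/5}$ when $\delta$ crosses a polylogarithmic window around $1/\Delta$. Our method also solves only polylogarithmically many restricted problems, so large batches do not force a reoptimization in every iteration.

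Several tools are borrowed. Lemma 2.1 is the entropy identity of Csiszár et al. [7], and logarithmic variables were used for proportional fairness by Criado et al. [6]. Section 4.1 adapts the coupling with truncated gradients of Allen-Zhu and Orecchia [1], and its averaging resembles Wentges' smoothing [21]. The reweighting of Gaussian samples comes from [2, 3]. With exact pricing, [5] would also find an approximate minimizer of the function in Lemma 2.1. The argument of Section 4.2 additionally tolerates pricing errors and controls the restricted master. Lemma 4.4 refines the shifting argument of Kalai and Vempala [16] by shifting only the support of one column. The lower bounds combine hidden blocks, as in Karp, Upfal and Wigderson [17] and in [19], with the relation between perturbed maxima and partition functions [14].

The paper is organized as follows. Section 2 fixes the notation and recalls three known facts. Section 3 defines the model of column generation. Section 4 develops the pricing strategy and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

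## 2 Covering problems

We consider the primal-dual pair
$$
z^*=\min\{c^Tx:\ Ax\ge b,\ x\ge0\}=\max\{b^Ty:\ A^Ty\le c,\ y\ge0\},\tag{2.1}
$$
where $A\ge0$ has finitely many columns and no zero row, and $b,c>0$. Replacing $A_{ij}$ by $A_{ij}/(b_ic_j)$, we may assume that all entries of $b$ and $c$ equal one. Let $\mathcal A$ be the set of columns after this scaling.

We write $\mathbf 1_S$ for the indicator vector of a set of rows $S$, $\mathbf 1_i$ for a unit vector, and $g(S)=\sum_{i\in S}g_i$. The exponential of a vector is taken componentwise.

For $R\subseteq\mathcal A$, let $z_R$ be the optimal value of the restricted master problem (RMP) with columns $R$, and let $f_R(y)=\max_{a\in R}a^Ty$. We abbreviate $f=f_{\mathcal A}$. Note that
$$
1/z_R=\max_{a\in\operatorname{conv}R}\ \min_i a_i.\tag{2.2}
$$
For a positive weight vector $w$ with $\sum_iw_i=1$, define
$$
V_R(w)=\max_{a\in\operatorname{conv}R}\sum_iw_i\ln a_i,\qquad
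\Phi_R(u)=\ln f_R(\exp u)-w^Tu+\sum_iw_i\ln w_i .
$$
Because the columns are non-negative, each function $u\mapsto\ln(a^T\exp u)$ is convex. Hence $\Phi_R$ is convex, and it is 2-Lipschitz in the maximum norm whatever the size of the coefficients.

**Lemma 2.1** (cf. [7]). *Suppose that every row has a positive entry in some column of $R$, and let $\hat a$ attain $V_R(w)$. Then $\min\Phi_R=V_R(w)$. The minimum is attained at the point $\hat u$ with $\exp\hat u_i=w_i/\hat a_i$, and $f_R(\exp\hat u)=1$.*

**Proof.** For every $u$, concavity of the logarithm gives
$$
\ln f_R(\exp u)\ge\ln\sum_iw_i\frac{\hat a_i\exp u_i}{w_i}\ge\sum_iw_i(\ln\hat a_i+u_i-\ln w_i),
$$
so $\Phi_R\ge V_R(w)$. The optimality condition for $\hat a$ is $\sum_iw_ia_i/\hat a_i\le1$ for all $a\in\operatorname{conv}R$, with equality at $\hat a$. Thus $f_R(\exp\hat u)=1$, and substitution gives $\Phi_R(\hat u)=V_R(w)$. □

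We also use two standard regret bounds, which hold for arbitrary sequences. First, let $d>0$ and let $v_{t+1}$ be the projection of $(v_{t,i}-\eta q_{t,i}/d_i)_i$ onto a closed convex set, in the norm $(\sum_id_iv_i^2)^{1/2}$. Then every $v$ in that set satisfies [22]
$$
\sum_tq_t^T(v_t-v)\le\frac1{2\eta}\sum_id_i(v_{1,i}-v_i)^2+\frac\eta2\sum_t\sum_i\frac{q_{t,i}^2}{d_i}.\tag{2.3}
$$
Second, let $\lambda_1,\dots,\lambda_P\in\mathbb R^n$ have entries in an interval of length $D$. Let $\tilde w_j$ be the probability vector proportional to $\exp(-\eta\sum_{l<j}\lambda_l)$. Then [4, Theorem 2.2]
$$
\sum_j\tilde w_j^T\lambda_j-\min_i\sum_j\lambda_{j,i}\le\frac{\ln n}\eta+\frac{\eta PD^2}8.\tag{2.4}
$$

## 3 Column generation

A *$\delta$-accurate oracle* is a fixed measurable map which assigns to each $y\ge0$ a column $a\in\mathcal A$ with
$$
a^Ty\ge\exp(-\delta)f(y).
$$
Pricing is exact if $\delta=0$. In the original data, an exact oracle maximizes the ratio of dual value to cost. For unit costs this is the column of smallest reduced cost.

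A routine which only returns some column of negative reduced cost, or certifies that none exists, gives a $\delta$-accurate oracle by bisection on the scale of $y$. If the largest entry of each row is known, then $f(y)$ is known within a factor $m$, and $O(\ln(m/\delta))$ consecutive calls suffice.

In one *outer iteration* a method chooses up to $k$ dual points, calls the oracle at each, and appends the answers to the RMP. The points may depend on random choices and on the answers of earlier iterations. Columns enter the RMP only through the oracle. Other computation is not counted.

A master has *sparsity at most $\Delta$* if every vertex of $\operatorname{conv}\mathcal A$ has at most $\Delta$ non-zeros. This holds, for example, for routes with at most $\Delta$ customers. For cutting stock with integer widths and roll width $W$, it holds with $\Delta=\log_2(W+1)$. Indeed, a larger support has two subsets of equal total width, and exchanging them in both directions shows that the pattern is not a vertex (cf. [9]).

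**Definition 3.1.** *$Q=Q(m,k,\Delta,\delta,\varepsilon)$ is the least number of outer iterations in which some randomized method achieves $z_R\le(1+\varepsilon)z^*$ with probability at least $2/3$, for every master with at most $m$ rows and sparsity at most $\Delta$, and for every $\delta$-accurate oracle.*

For the upper bounds let $m\ge2$, $0<\varepsilon\le1$ and $\delta\le\varepsilon/100$, and set
$$
\gamma=\varepsilon/50,\qquad L=\ln(4m/\gamma),\qquad D=3L.\tag{3.1}
$$
Then $L>5$ and $\delta\le\gamma/2$.

The RMP is initialized in $\lceil m/k\rceil$ iterations by pricing each unit vector $\mathbf 1_i$. Let $\mu_i$ be the $i$-th entry of the column returned. No entry of row $i$ exceeds $2\mu_i$. Scale all columns by a common factor so that $\min_i\mu_i=1$, which implies $z^*\ge1/2$.

The rows with $\mu_i>2m/\gamma$ can be covered by their initial columns at total cost at most $\gamma/2\le\gamma z^*$. We remove these rows and give them price zero from now on. This increases neither the optimal value nor the sparsity. Let $n\le m$ be the number of remaining rows.

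## 4 Pricing strategy

The method works in phases. Each phase fixes a weight vector $w$ and generates columns in order to bring $V_R(w)$ close to $V_{\mathcal A}(w)$. The weights are then moved towards the rows which are poorly covered. Throughout a phase the following properties hold, the first two by the initialization.

(A.1) All entries of all columns lie in $[0,\exp L]$.

(A.2) For every row, the RMP has a column whose entry in that row is at least 1.

(A.3) $w_i\ge\exp(-2L)$ for every $i$.

In Lemma 2.1, the equation $f_R(\exp\hat u)=1$ and (A.2) give $w_i/\hat a_i\le1$. Therefore
$$
\exp(-2L)\le\hat a_i\le\exp L,\qquad\hat u\in\mathcal B:=[-D,0]^n.\tag{4.1}
$$
Put $\varphi_R=\Phi_R-V_{\mathcal A}(w)$, $\varphi=\varphi_{\mathcal A}$ and $\operatorname{gap}(R)=V_{\mathcal A}(w)-V_R(w)$. By Lemma 2.1 and (4.1),
$$
\varphi\ge0,\qquad\varphi(0)\le2D,\qquad\min_{\mathcal B}\varphi_R=-\operatorname{gap}(R),\qquad0\le\operatorname{gap}(R)\le D.\tag{4.2}
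$$

*Pricing at $u$* means calling the oracle at $y=\exp u$. The returned column $a$ defines a probability vector $g$ and an affine function $\ell$:
$$
g_i=\frac{a_i\exp u_i}{a^T\exp u},\qquad\ell(v)=\varphi_{\{a\}}(u)+(g-w)^T(v-u).
$$
The function $\ell$ is the tangent of $\varphi_{\{a\}}$ at $u$. Hence, for every $R$ containing $a$,
$$
\ell\le\varphi_R\le\varphi,\qquad\ell(u)\ge\varphi(u)-\delta,\qquad\|g-w\|_1\le2,\qquad\|g-w\|_2^2\le2.\tag{4.3}
$$
The method uses only the slopes of these functions, so it does not need to know $V_{\mathcal A}(w)$.

### 4.1 Averaging the dual points

We price at random perturbations of a central point. Let $\zeta$ be a random vector with $2\,\mathbb E\|\zeta\|_\infty\le\gamma$, and let
$$
F(u)=\mathbb E\,\varphi(u+\zeta).
$$
The function $F$ is convex and non-negative, and $F(0)\le3D$. The next definition lists what one outer iteration has to deliver.

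**Definition 4.1.** *Let $0<\alpha\le1$ and let $d\in\mathbb R^n$ be positive. An $(\alpha,d)$-step is a procedure which, given any $p\in\mathbb R^n$, uses one outer iteration and returns a point $p^+$ and a vector $q$. There must also exist a random affine function $h$ with slope $s$, and random numbers $\omega,\beta\ge0$, such that:*

*(S.1) $\mathbb E\,h(v)\le F(v)$ for every fixed $v$;*

*(S.2) $h\le\omega\varphi_R+\beta$ for the updated RMP, where $\mathbb E\,\omega=1$, $\mathbb E\,\omega^2\le3$ and $\mathbb E\,\beta\le\gamma$;*

*(S.3) $\mathbb E\big[F(p^+)+\alpha D\|s-q\|_1\big]\le\mathbb E\,h(p)+\alpha\gamma$;*

*(S.4) $\mathbb E\sum_iq_i^2/d_i\le1$.*

Thus $q$ is a small part of the slope, and the remainder $s-q$ is paid for by a decrease of $F$.

A *phase* consists of
$$
T=\Big\lceil\frac{3D}{\alpha\gamma}+\frac{2D^2(\|d\|_1+2)}{\gamma^2}\Big\rceil\tag{4.4}
$$
steps. Starting from $u_0=v_1=0$, step $t$ is performed at
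$$
p_t=(1-\alpha)u_{t-1}+\alpha v_t.
$$
We then set $u_t=p_t^+$. We obtain $v_{t+1,i}$ by clipping $v_{t,i}-\eta q_{t,i}/d_i$ to $[-D,0]$, where $\eta=D\sqrt{\|d\|_1/T}$.

**Lemma 4.2.** *At the end of a phase, $\mathbb E\operatorname{gap}(R)\le4\gamma$.*

**Proof.** Since $h_t$ is affine and $u_{t-1}$ is determined before step $t$, (S.1) and (S.3) give
$$
\mathbb EF(u_t)\le(1-\alpha)\mathbb EF(u_{t-1})+\alpha\,\mathbb E\big[h_t(v_t)-D\|s_t-q_t\|_1\big]+\alpha\gamma.
$$
Sum over $t$ and use $F\ge0$ and $F(0)\le3D$. This yields
$$
\mathbb E\sum_t\big[h_t(v_t)-D\|s_t-q_t\|_1\big]\ge-\frac{3D}\alpha-T\gamma.
$$
Let $R$ be the final RMP and let $\hat v$ minimize $\varphi_R$ over $\mathcal B$. As $\|v_t-\hat v\|_\infty\le D$,
$$
h_t(\hat v)\ge h_t(v_t)-D\|s_t-q_t\|_1-q_t^T(v_t-\hat v).
$$
Inequality (2.3) holds for all points of $\mathcal B$ simultaneously, so it applies to the random point $\hat v$. Together with (S.4) it gives $\mathbb E\sum_tq_t^T(v_t-\hat v)\le D\sqrt{\|d\|_1T}$. Therefore
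$$
\mathbb E\sum_th_t(\hat v)\ge-\frac{3D}\alpha-T\gamma-D\sqrt{\|d\|_1T}.\tag{4.5}
$$
On the other hand, (S.2) and (4.2) imply
$$
\sum_th_t(\hat v)\le-T\operatorname{gap}(R)+D\Big|\sum_t(\omega_t-1)\Big|+\sum_t\beta_t.
$$
The numbers $\omega_t-1$ are martingale differences with variance at most 2, so the expected absolute value of their sum is at most $\sqrt{2T}$. Comparing with (4.5),
$$
\mathbb E\operatorname{gap}(R)\le2\gamma+\frac{3D}{\alpha T}+\frac{D(\sqrt{\|d\|_1}+\sqrt2)}{\sqrt T}\le4\gamma.
$$
□

### 4.2 General columns

Let $\zeta=\sigma\xi$, where $\xi$ is a standard Gaussian vector, and set
$$
\sigma=\frac\gamma{3\sqrt L},\qquad
\alpha=\max\Big\{\frac\delta\gamma+\frac1{2\sqrt k},\ m^{-1/3}\Big\},\qquad
d_i=\frac{12\alpha^2D^2}{\sigma^2}.\tag{4.6}
$$
Then $\alpha\le1$. Since $\mathbb E\|\xi\|_\infty\le\sqrt{2\ln(2n)}\le\sqrt{2L}$, we also have $2\,\mathbb E\|\zeta\|_\infty\le\gamma$.

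The *Gaussian step* draws independent copies $\xi_1,\dots,\xi_k$ of $\xi$. It prices at all the points $p+\sigma\xi_j$ in one outer iteration and obtains $g_j$ and $\ell_j$. It then processes the answers in order. Starting with $r_1=0$, let
$$
\omega_j=\exp\big(r_j^T\xi_j-\tfrac12\|r_j\|_2^2\big),\qquad s_j=\omega_j(g_j-w),
$$
and let $r_{j+1}$ be the projection of $r_j-s_j/\sqrt{6k}$ onto the Euclidean unit ball. With $s=\frac1k\sum_js_j$, the output is
$$
p^+=p+\frac\sigma k\sum_jr_j,\qquad
q=\begin{cases}0&\text{if }\sigma\|s\|_2\ge\alpha D\|s\|_1,\\ s&\text{otherwise.}\end{cases}
$$

**Lemma 4.3.** *The Gaussian step is an $(\alpha,d)$-step with the parameters (4.6).*

**Proof.** Put $\zeta_j=\sigma(\xi_j-r_j)$ and $h_j(v)=\omega_j\ell_j(v+\zeta_j)$. Let $h$, $\omega$ and $\beta$ be the averages over $j$ of $h_j$, $\omega_j$ and $2\omega_j\|\zeta_j\|_\infty$, respectively. The slope of $h$ is $s$.

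The vector $r_j$ is independent of $\xi_j$, and $\omega_j$ is the likelihood ratio of a Gaussian vector with mean $r_j$. Hence, for every integrable function $G$,
$$
\mathbb E[\omega_jG(\zeta_j)\mid r_j]=\mathbb E\,G(\zeta),\qquad
\mathbb E[\omega_j^2\mid r_j]=\exp\|r_j\|_2^2\le3.\tag{4.7}
$$
Properties (S.1) and (S.2) follow from (4.3) and (4.7).

The point $p+\sigma r_j+\zeta_j$ is the one at which $\ell_j$ was generated. So (4.3) and (4.7) also give $\mathbb E\,h_j(p+\sigma r_j)\ge\mathbb EF(p+\sigma r_j)-\delta$. By convexity of $F$,
$$
\mathbb EF(p^+)\le\mathbb E\,h(p)+\frac\sigma k\,\mathbb E\sum_js_j^Tr_j+\delta.
$$
Apply (2.3) on the unit ball with the comparison point $-s/\|s\|_2$, or with $0$ if $s=0$. Since $\mathbb E\|s_j\|_2^2\le6$, we obtain
$$
\mathbb E\Big[\sum_js_j^Tr_j+k\|s\|_2\Big]\le\sqrt{6k}.
$$
Consequently
$$
\mathbb E\big[F(p^+)+\sigma\|s\|_2\big]\le\mathbb E\,h(p)+\delta+\sigma\sqrt{6/k}\le\mathbb E\,h(p)+\alpha\gamma.
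$$
The definition of $q$ ensures $\alpha D\|s-q\|_1\le\sigma\|s\|_2$, which proves (S.3). It also ensures $\|q\|_2\le\alpha D\|s\|_1/\sigma\le2\alpha D\omega/\sigma$, which proves (S.4). □

### 4.3 Sparse columns

The Gaussian step moves within a Euclidean ball. If the columns are sparse, the prices of arbitrarily many rows can be lowered together by a relative amount of order $1/\Delta$, up to logarithms and the accuracy.

Let $\zeta=\sigma\xi$, where now the components of $\xi$ are independent exponential variables with mean one. Set
$$
\sigma=\frac\gamma{2L},\qquad r=\frac\sigma{2\Delta},\qquad\alpha=\frac r{16D},\qquad\theta_i=16w_i+\frac{4L}k,\qquad d=2\theta.\tag{4.8}
$$
Since $\mathbb E\|\xi\|_\infty\le1+\ln n\le L$, we again have $2\,\mathbb E\|\zeta\|_\infty\le\gamma$. For a point $p$ and a set of rows $S$, define the non-decreasing function
$$
\psi_S(t)=\mathbb E\ln f\big(\exp(p+t\mathbf 1_S+\sigma\xi)\big).
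$$

**Lemma 4.4.** *If the sparsity is at most $\Delta$, then for every $p$ and $S$*
$$
\psi_S(r)-\psi_S(0)\le2\big(\psi_S(0)-\psi_S(-r)\big).
$$

**Proof.** For fixed $t$, the vector $y=\exp(p+t\mathbf 1_S+\sigma\xi)$ has a density. Almost surely, therefore, a unique column maximizes $a^Ty$, and this column is a vertex of $\operatorname{conv}\mathcal A$. For a vertex $a$, let $\chi_a(t,\xi)$ equal $\sum_{i\in S}a_iy_i/a^Ty$ if $a$ is the unique maximizer, and zero otherwise. Dominated convergence gives
$$
\psi_S'(t)=\sum_a\mathbb E\,\chi_a(t,\xi).
$$
Let $S_a$ be the intersection of $S$ with the support of $a$, and let $\xi'=\xi+(r/\sigma)\mathbf 1_{S_a}$. Passing from $(t+r,\xi)$ to $(t,\xi')$ leaves the prices on the support of $a$ unchanged and raises no price. All columns are non-negative, so if $a$ was the unique maximizer, it remains so. Hence $\chi_a(t,\xi')\ge\chi_a(t+r,\xi)$.

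The translation maps the non-negative orthant into itself and multiplies the density of $\xi$ by $\exp(-|S_a|r/\sigma)\ge\exp(-1/2)\ge1/2$. Thus $\mathbb E\,\chi_a(t+r,\xi)\le2\,\mathbb E\,\chi_a(t,\xi)$. Sum over $a$ and integrate over $t\in[-r,0]$. □

The *sparse step* prices at $p+\zeta_1,\dots,p+\zeta_k$, where the $\zeta_j$ are independent copies of $\zeta$. It computes
$$
\hat g=\frac1k\sum_jg_j,\qquad S=\{i:\hat g_i>\theta_i\},\qquad p^+=p-r\mathbf 1_S.
$$
It sets $q_i=0$ for $i\in S$ and $q_i=\hat g_i-w_i$ for $i\notin S$.

**Lemma 4.5.** *Suppose that the sparsity is at most $\Delta$ and*
$$
\delta\le\frac{\gamma^2}{576L^2\Delta}.\tag{4.9}
$$
*Then the sparse step is an $(\alpha,d)$-step with the parameters (4.8).*

**Proof.** Take $h(v)=\frac1k\sum_j\ell_j(v+\zeta_j)$, $\omega=1$ and $\beta=\frac2k\sum_j\|\zeta_j\|_\infty$. The slope is $s=\hat g-w$. By (4.3), properties (S.1) and (S.2) hold and $\mathbb E\,h(p)\ge F(p)-\delta$. Property (S.4) follows from $|q_i|\le\theta_i$ and $\|q\|_1\le2$.

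It remains to prove (S.3). Let $\bar g=\mathbb E\,\hat g$. For every fixed set $S'$, the first two inequalities in (4.3) imply $\psi_{S'}(r)-\psi_{S'}(0)\ge r\bar g(S')-\delta$. By Lemma 4.4,
$$
F(p-r\mathbf 1_{S'})-F(p)=\psi_{S'}(-r)-\psi_{S'}(0)+r\,w(S')\le-\frac r2\bar g(S')+r\,w(S')+\frac\delta2.\tag{4.10}
$$
This is a deterministic statement about all sets, so it applies to the random set $S$. By the definition of $S$,
$$
w(S)\le\hat g(S)/16,\qquad\alpha D\|s-q\|_1\le r\hat g(S)/16.\tag{4.11}
$$

The variable $k\hat g_i$ is a sum of independent variables in $[0,1]$, so $\mathbb E\exp(k\hat g_i)\le\exp(2k\bar g_i)$. By Markov's inequality, outside an event of probability at most $n\exp(-2L)$ we have $\hat g_i\le2\bar g_i+2L/k$ for all $i$. In that case $\bar g_i\ge\hat g_i/4$ on $S$, and (4.10) and (4.11) give
$$
F(p^+)+\alpha D\|s-q\|_1\le F(p)+\delta/2.
$$
On the exceptional event, monotonicity of $\psi_S$ and (4.11) bound the left-hand side by $F(p)+r/8$. The contribution of this excess to the expectation is at most
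$$
\frac r8\,m\exp(-2L)=\alpha\gamma\,\frac{3L}2\exp(-L)\le\frac{\alpha\gamma}2.
$$
Altogether,
$$
\mathbb E\big[F(p^+)+\alpha D\|s-q\|_1\big]\le\mathbb E\,h(p)+\frac{3\delta}2+\frac{\alpha\gamma}2.
$$
Condition (4.9) says that $\delta\le\alpha\gamma/3$, and (S.3) follows. □

### 4.4 Algorithm

We can now state the whole method. Either of the two steps may be used in it.

**Algorithm 1** Column generation with perturbed prices

Step 1: Initialize the RMP and remove rows as in Section 3. Set $P=\lceil D^2L/\gamma^2\rceil$, $\eta_0=\sqrt{8L/P}/D$ and $j=1$.

Step 2: Let $\tilde w_j$ be the probability vector with $\tilde w_{j,i}$ proportional to $\prod_{l<j}(\bar a_{l,i})^{-\eta_0}$. Set
$$
w_{j,i}=\Big(1-\frac\gamma L\Big)\tilde w_{j,i}+\frac\gamma{Ln}.
$$

Step 3: Run one phase with $w=w_j$, appending all returned columns to $R$.

Step 4: Find $\bar a_j\in\operatorname{conv}R$ with all entries at least $\exp(-2L)$ and $\sum_iw_{j,i}\ln\bar a_{j,i}\ge V_R(w_j)-\gamma$.

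Step 5: If $j<P$, increase $j$ and go to Step 2. Otherwise restore the removed rows and solve the RMP.

The weights satisfy (A.3), because $\gamma/(Ln)\ge4\exp(-L)/L\ge\exp(-2L)$. By (4.1), a point as required in Step 4 exists. Only $P+1=O(L^3/\varepsilon^2)$ restricted problems are solved. Apart from pricing, each outer iteration of a phase takes $O(km)$ arithmetic operations.

**Theorem 4.6.** *Let $m\ge2$, $k\ge1$, $0<\varepsilon\le1$, $\delta\le\varepsilon/100$ and $L=\ln(200m/\varepsilon)$. With the Gaussian step, Algorithm 1 achieves $z_R\le(1+\varepsilon)z^*$ with probability at least $2/3$ in*
$$
O\big(L^8\varepsilon^{-8}\,(m/k+m^{1/3}+\delta^2m)\big)
$$
*outer iterations. If the sparsity is at most $\Delta$ and (4.9) holds with $\gamma=\varepsilon/50$, then with the sparse step it does so in*
$$
O\big(L^6\varepsilon^{-4}\,(m/k+\Delta)\big)
$$
*outer iterations. The implied constants are absolute.*

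**Proof.** Let $z'$ and $z_R'$ be the optimal values of the master and of the final RMP on the remaining rows. By (2.2), $V_{\mathcal A}(w)\ge-\ln z'$ for every $w$.

Put $\lambda_{j,i}=\ln\bar a_{j,i}\in[-2L,L]$, and let $\operatorname{gap}_j$ be the gap at the end of phase $j$. Replacing $w_j$ by $\tilde w_j$ changes the weighted mean of $\lambda_j$ by at most $\gamma D/L=3\gamma$. Hence
$$
\tilde w_j^T\lambda_j\ge-\ln z'-\operatorname{gap}_j-4\gamma.
$$
The right-hand side of (2.4) is at most $D\sqrt{PL/2}\le P\gamma$. The average $\bar a$ of the $\bar a_j$ belongs to $\operatorname{conv}R$. By (2.2) and concavity of the logarithm,
$$
-\ln z_R'\ge\min_i\ln\bar a_i\ge\min_i\frac1P\sum_j\lambda_{j,i}\ge-\ln z'-\frac1P\sum_j\operatorname{gap}_j-5\gamma.
$$
Lemma 4.2, applied conditionally on the earlier phases, gives $\mathbb E\ln(z_R'/z')\le9\gamma$. This logarithm is non-negative, so it is at most $27\gamma$ with probability at least $2/3$. After restoring the removed rows,
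$$
z_R\le(\exp(27\gamma)+\gamma)z^*\le(1+\varepsilon)z^*.
$$

The number of outer iterations is $\lceil m/k\rceil+PT$, where $P=O(L^3\gamma^{-2})$. For the Gaussian step,
$$
1/\alpha\le m^{1/3},\qquad\|d\|_1=O(m\alpha^2L^3\gamma^{-2}),\qquad\alpha^2=O(\delta^2\gamma^{-2}+1/k+m^{-2/3}).
$$
Then (4.4) gives $T=O(L^5\gamma^{-6}(m/k+m^{1/3}+\delta^2m))$. For the sparse step,
$$
1/\alpha=192L^2\Delta/\gamma,\qquad\|d\|_1\le32+8mL/k,
$$
and hence $T=O(L^3\gamma^{-2}(m/k+\Delta))$. □

## 5 Lower bounds

We construct a master whose columns form $T$ groups, of which each outer iteration exposes at most one new group. For this, the unexposed groups must have nearly the same value at every dual point which the method can choose. The value of a single column with $\Delta$ equal entries on a random support fluctuates by about $\Delta^{-1/2}$. To reduce the fluctuation to about $1/\Delta$, we use large groups whose best column behaves like a partition function.

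### 5.1 A random master

Let $\Lambda=\ln(100km^2)$. Choose an integer $T\ge2$, a number $0<\rho\le1/500$ and offsets $1/100\ge o_1\ge\dots\ge o_T\ge0$. Put $\kappa=\lceil\Lambda/\rho\rceil$ and $\nu=\lceil2\Lambda/\rho^2\rceil$, and suppose that
$$
o_t-o_{t+1}+\delta\ge5\rho\quad(t<T),\qquad\kappa+1\le\Delta,\qquad2T\nu+1\le m.\tag{5.1}
$$

The master has a special row $0$ with demand 2, and $2T\nu$ ordinary rows with demand $1/(T\nu)$ each. All costs equal one. We do not normalize the demands, since this would only rescale the prices. The *singleton* columns are $2\cdot\mathbf 1_0$ and $4\cdot\mathbf 1_i$ for every ordinary row $i$.

Draw disjoint sets $B_1,\dots,B_T$ of $\nu$ ordinary rows each, uniformly at random. For every $t$ and every tuple $\tau\in B_t^\kappa$, draw an independent exponential variable $E_\tau$ with mean one, and set $Z_\tau=E_\tau/\kappa-\ln\nu$. Then
$$
\Pr(Z_\tau>z)=\min\{1,\nu^{-\kappa}\exp(-\kappa z)\}.\tag{5.2}
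$$
If $Z_\tau\ge-2$, group $t$ contains the column
$$
a_\tau=(2+o_t+Z_\tau)\mathbf 1_0+\frac1\kappa\sum_{l=1}^\kappa\mathbf 1_{\tau_l}.
$$
These columns are non-negative and have at most $\Delta$ non-zeros. The *data of group $t$* are $B_t$ and its variables $Z_\tau$. Let $\mathcal A_t$ consist of the singletons and the groups $1,\dots,t$.

**Lemma 5.1.** *There is an event $\mathcal G$ of probability at least $0.99$ on which every $Z_\tau$ is at most $0.01$, and $z_R>1.05z^*$ for every $R\subseteq\mathcal A_{\lfloor T/2\rfloor}$.*

**Proof.** Let $N=\exp(\kappa/100)\ge\exp(5\Lambda)\ge10^{10}m^{10}$. By (5.2), some $Z_\tau$ exceeds $0.01$ with probability at most $T/N$.

Call a column *good* if $Z_\tau\ge-0.01$. Given the sets $B_t$, the number of good columns in a group has mean $N$. For $i\in B_t$, the sum of the entries of good columns in row $i$ has mean $N/\nu$. Both quantities are sums of independent variables in $[0,1]$. By Chebyshev's inequality, each deviates from its mean by more than one percent with probability at most $10^4\nu/N$. There are at most $m$ such quantities. Let $\mathcal G$ be the event that none of these failures occurs and no $Z_\tau$ exceeds $0.01$. Then $\Pr(\mathcal G)\ge0.99$.

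On $\mathcal G$, give every good column the weight $1/(0.99\,TN)$. This covers all rows in $B_1\cup\dots\cup B_T$, at a total cost between $1$ and $1.01/0.99$. It therefore supplies at least $1.99$ to row 0. Singletons complete the cover at cost at most $0.005+0.25$. Thus $z^*\le1.28$.

Now set $y_0=1/2.02$. Set $y_i=0$ on $B_1,\dots,B_{\lfloor T/2\rfloor}$, and $y_i=1/4$ on the other ordinary rows. This vector is dual feasible for $\mathcal A_{\lfloor T/2\rfloor}$. Its value is at least $2/2.02+3/8>1.36>1.05\cdot1.28$. □

### 5.2 The oracle

Call a dual point $y\ge0$ *trivial* if $y=0$ or if $y_i>y_0$ for some ordinary row $i$. On $\mathcal G$, a singleton is optimal at every trivial point. Indeed, if $Y>y_0$ is the largest ordinary price, then every group column has value at most $2.02y_0+Y<4Y$.

Any other point can be scaled so that $y_0=1$ and $y_i\in[0,1]$ for all $i$. For such a point let
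$$
M_t=\max_{\tau\in B_t^\kappa}\Big(Z_\tau+\frac1\kappa\sum_ly_{\tau_l}\Big).
$$
Let $H_t$ be the average of $\exp y_i$ over $B_t$. Let $\bar H_t$ be its average over the ordinary rows outside $B_1,\dots,B_{t-1}$. We call group $t$ *regular at $y$* if
$$
|H_t-\bar H_t|\le\rho\qquad\text{and}\qquad|M_t-\ln H_t|\le\rho.
$$
This property depends only on $y$ and the data of groups $1,\dots,t$.

**Lemma 5.2.** *Let $y$ be a non-trivial point.*

*(a) If $y$ is determined by the data of groups $1,\dots,t-1$, then group $t$ is irregular at $y$ with probability at most $4\exp(-\Lambda)$.*

*(b) If groups $t,\dots,T$ are all regular at $y$, then $f_{\mathcal A_t}(y)\ge\exp(-\delta)f(y)$.*

**Proof.** (a) Condition on the earlier groups. The numbers $\exp y_i$ lie in an interval of length less than 2. Hoeffding's inequality for sampling without replacement [15] gives
$$
\Pr(|H_t-\bar H_t|>\rho)\le2\exp(-\nu\rho^2/2)\le2\exp(-\Lambda).
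$$
Now condition also on $B_t$. By (5.2), the term of $\tau$ in $M_t$ exceeds $z$ with probability $\min\{1,\pi_\tau\}$, where
$$
\pi_\tau=\nu^{-\kappa}\exp\Big(\sum_ly_{\tau_l}-\kappa z\Big),\qquad\sum_\tau\pi_\tau=\exp\big(\kappa(\ln H_t-z)\big).
$$
The union bound gives $\Pr(M_t>\ln H_t+\rho)\le\exp(-\kappa\rho)$. Independence gives $\Pr(M_t\le\ln H_t-\rho)\le\exp(-\exp(\kappa\rho))$. Both bounds are at most $\exp(-\Lambda)$.

(b) At least $T\nu$ ordinary rows belong to no set $B_l$. Regularity of group $l$ therefore implies $|\bar H_{l+1}-\bar H_l|\le\rho/T$. The logarithm is 1-Lipschitz on $[1,\infty)$, so for $l>t$
$$
M_l\le\ln\bar H_l+2\rho\le\ln\bar H_t+3\rho\le M_t+5\rho.
$$
Since $M_t\ge-\rho$, a tuple attaining $M_t$ has $Z_\tau\ge-2$ and so defines a column. The value of this column is $v=2+o_t+M_t\ge1$. By (5.1), every column of a group $l>t$ has value at most
$$
2+o_l+M_l\le v+\delta\le\exp(\delta)\,v.
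$$
□

The oracle is defined as follows, with ties broken in a fixed order. At a trivial point it returns a best singleton. At any other point it finds the least $t\le T$ such that groups $t,\dots,T$ are all regular, taking $t=T$ if there is none. It then returns a best column of $\mathcal A_t$. By Lemma 5.2(b), this oracle is $\delta$-accurate on $\mathcal G$.

**Lemma 5.3.** *If (5.1) holds and $\varepsilon\le1/20$, then $Q>\lfloor T/2\rfloor$.*

**Proof.** Fix the random choices of a method which makes $\lfloor T/2\rfloor$ outer iterations. Consider an auxiliary run in which iteration $t$ is answered by the above rule, except that groups $t,\dots,T$ are declared regular without being examined.

The answers of iteration $t$ belong to $\mathcal A_t$, and they depend only on the queries and the data of groups $1,\dots,t$. By induction, the queries of iteration $t$ depend only on the data of groups $1,\dots,t-1$.

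Lemma 5.2(a) therefore applies to each non-trivial query of iteration $t$ and each group $l\ge t$. All declarations are correct except with probability at most $4kT^2\exp(-\Lambda)\le0.04$. When they are correct, the actual run coincides with the auxiliary run, and its columns lie in $\mathcal A_{\lfloor T/2\rfloor}$.

By Lemma 5.1, with probability at least $0.95$ the event $\mathcal G$ occurs and the method fails. Averaging over the random choices of the method, we find a single master in $\mathcal G$, with a $\delta$-accurate oracle, on which it fails with probability at least $0.95$. □

### 5.3 The number of outer iterations

**Theorem 5.4.** *There is an absolute constant $c_0>0$ with the following property. Let $m,\Delta\ge2$, $k\ge1$, $0<\varepsilon\le1/20$, $0\le\delta\le1/100$ and $\Lambda=\ln(100km^2)$. Then*
$$
Q\ge c_0\Big(\frac mk+\min\Big\{\frac\Delta\Lambda,\Big(\frac m\Lambda\Big)^{1/3}\Big\}\Big).
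$$
*If moreover $\Delta\delta\ge6\Lambda$, then $Q\ge c_0\,\delta^2m/\Lambda$.*

**Proof.** For the term $m/k$, take $\lfloor m/2\rfloor$ disjoint pairs of rows with unit demands. The columns, all of cost one, are the unit vectors and the indicator vectors of the pairs. Then $z^*=\lfloor m/2\rfloor$, while an RMP with $j$ pair columns has value at least $2\lfloor m/2\rfloor-j$. Hence at least $0.95\lfloor m/2\rfloor$ calls are needed.

For the second term, take $\rho=1/(500T)$ and $o_t=5\rho(T-t)$. Then $\kappa=O(\Lambda T)$ and $\nu=O(\Lambda T^2)$. So (5.1) holds for every $T\ge2$ up to a constant multiple of $\min\{\Delta/\Lambda,(m/\Lambda)^{1/3}\}$.

For the last claim, take $\rho=\delta/5$, $o_t=0$ and $T=\lfloor(m-1)/(2\nu)\rfloor$. Then $\kappa+1\le6\Lambda/\delta\le\Delta$ and $\nu=O(\Lambda/\delta^2)$.

In both cases Lemma 5.3 gives the bound. If no $T\ge2$ is available, the quantity in question is bounded by an absolute constant, and the claim follows from $Q\ge1$. □

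**Corollary 5.5.** *Fix $0<\varepsilon\le1/20$ and $C>0$. Let $2\le\Delta\le m$, $1\le k\le m^C$ and $0\le\delta\le\varepsilon/100$. There are constants $c_1,c_2>0$, depending only on $\varepsilon$ and $C$, such that*
$$
Q=\begin{cases}
\tilde\Theta\big(m/k+\min\{\Delta,m^{1/3}\}\big)&\text{if }\Delta\delta\le c_1/\ln^2m,\\[2pt]
\tilde\Theta\big(m/k+m^{1/3}+\delta^2m\big)&\text{if }\Delta\delta\ge c_2\ln m.
\end{cases}
$$
*Here $\tilde\Theta$ hides powers of $\ln m$ and constants depending on $\varepsilon$ and $C$.*

**Proof.** Choose $c_1\le1/4$ so that the first condition implies (4.9). Choose $c_2$ so that the second implies $\Delta\delta\ge6\Lambda$.

In the first case the lower bound is Theorem 5.4. If $\Delta\le m^{1/3}$, the sparse step matches it. Otherwise $\delta\le1/\Delta\le m^{-1/3}$, so $\delta^2m\le m^{1/3}$ and the Gaussian step matches it.

In the second case the upper bound is given by the Gaussian step. Theorem 5.4 supplies the terms $m/k$ and $\delta^2m$. If $\delta^2m<m^{1/3}$, then $\Delta\ge1/\delta>m^{1/3}$, and the same theorem supplies the term $m^{1/3}$. □

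## 6 Conclusions

We have determined, up to logarithmic factors, how the worst-case number of outer iterations of column generation on covering problems depends on the number of rows, the batch size, the sparsity of the columns and the pricing error. The result holds at fixed accuracy and for polynomial batch sizes. With exact pricing, $\tilde O(m)$ calls can be arranged in $\tilde O(\min\{\Delta,m^{1/3}\})$ outer iterations, and polynomially many further calls gain only logarithmic factors. With a fixed positive pricing error, nearly $m$ outer iterations may be necessary, even for columns with logarithmically many non-zeros.

The results have several limits. The powers of $1/\varepsilon$ and of the logarithm in Theorem 4.6 are large and are not claimed to be tight, and we report no computational experiments. A polylogarithmic window around $\Delta\delta=1$ is not covered by Corollary 5.5. The hard instances use general non-negative coefficients, so fewer iterations may suffice for 0–1 matrices with unit costs. Finally, our batches come from different dual points, and the analysis does not describe implementations which take the $k$ best columns at a single point.
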